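# Sparse portfolio optimization under a minimax rule: all efficient portfolios and the size of the efficient frontier

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the bi-criteria portfolio model of Meng, Yang, Yang and Yu, in which short sales are allowed and risk is the largest deviation of a single position, when at most $s$ of the $n$ risky assets may be held. Assuming that no $s$ assets share an expected return, we describe all efficient portfolios and the efficient frontier. The known formulas are the case $s=n$. For $s<n$ the frontier can be discontinuous, can have at least $\binom ns$ linear pieces, and is NP-hard to evaluate. Our main result determines its size when the expected returns are noisy. If each of them has, given the others, a density at most $\varphi$, then the efficient set consists on average of at most $56\,ns\kappa\varphi L$ linear pieces. Here $\kappa$ is the ratio of the largest to the smallest deviation and $L$ is the mean range of the expected returns. A construction with $\kappa\le2$ attains this bound up to an absolute constant whenever $s\le n/4$ and $\log\min\{s,\varphi\}\ge C(\log n\varphi)^{2/3}$, with $C$ an absolute constant.

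**Keywords:** minimax rule · cardinality constraint · efficient frontier · risk parity · smoothed analysis

## 1 Introduction

Few portfolio models have an efficient set that can be written down. The first was the mean-variance model of Markowitz [1], whose frontier and Two-fund Theorem were derived analytically by Merton [2]. Variance has since been joined by other measures of risk, many of which are general deviation measures in the sense of Rockafellar et al. [3]. Cai et al. [4] measured the risk of a portfolio by the largest absolute deviation among its positions, and solved the resulting long-only model analytically.

Meng et al. [5] allowed short sales and arbitrary deviation measures. They found all efficient portfolios and showed that the frontier has at most $n$ linear pieces [5, Theorems 3.1 and 3.2]. They also observed that these portfolios are not sparse, and left sparse models for future work.

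Sparsity has been approached in two ways. One is regularization, as in the $l_p$-regularized linear minimax models of Zu et al. [6]. The other is a bound on the number of positions, studied for quadratic risk by Bienstock [7]. At a fixed risk level, such a bound turns the model of [5] into a signed, equality-constrained version of the cardinality-constrained continuous knapsack problem. That problem is NP-hard (de Farias and Nemhauser [8]) and has an approximation scheme (Bai and Cardonha [9]). To our knowledge, neither the efficient set nor its size has been determined for the minimax model with a cardinality constraint.

In this paper we add the constraint $\|x\|_0\le s$ to the model of [5] and obtain three groups of results.

First, if no $s$ assets share an expected return, we describe all efficient portfolios (Theorem 3.1). The weighted sum method of [5] no longer suffices, since it can miss all but finitely many of them. We also solve the weighted sum problem in closed form above an explicit threshold, and match any point of the frontier by an explicit portfolio with at most $s+1$ positions (Theorem 3.2).

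Second, we show that the largest possible number of pieces of the frontier lies between $\binom ns$ and $ns\binom ns$ (Proposition 4.1).

Third, we show that noise in the expected returns reduces this number, on average, to at most $56\,ns\kappa\varphi L$ (Theorem 4.1). Only the conditional densities need to be bounded by $\varphi$, so the noise may be correlated. For bounded $\kappa$ this order is exact, with no logarithmic gap, in a range that contains $s\approx n^\alpha$ and $\varphi=n^\beta$ for all fixed $0<\alpha<1$, $\beta>0$ and large $n$ (Theorem 4.2).

The work closest to the third group is the smoothed analysis of finite Pareto sets, begun by Beier and Vöcking [10]. For 0-1 problems with independent profits in $[0,1]$ of density at most $\varphi$, the expected number of Pareto optima is $O(n^2\varphi)$ [11, 12]; lower bounds for finite solution sets are given in [13]. These results count points of a finite set. Our efficient set is a continuum, and its pieces can begin and end between the vertices of the feasible region.

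Several tools are borrowed. Fixing all random coefficients but one goes back to the isolating lemma [14] and is standard in [10–12]. We combine it with Banach's formula for level crossings [15]. On a fixed support we use Dantzig's rule for the continuous knapsack [16]. Theorem 3.2 uses the parametric treatment of ratios [17] and the familiar fact that relaxing a cardinality-constrained knapsack leaves at most two fractional items [18]. Our algorithm adapts the recursion of Nemhauser and Ullmann [19].

Section 2 states the model. Section 3 derives the efficient portfolios, and Section 4 counts the pieces of the frontier. Section 5 gives an example, and Section 6 concludes.

We write $I=\{1,\dots,n\}$, $e$ for the all-ones vector, $e_j$ for the $j$-th unit vector and $\|x\|_0$ for the number of nonzero entries of $x$. For a vector $a$ and $S\subset I$, we put $a(S)=\sum_{j\in S}a_j$. The right limit of a function $\Phi$ at $u$ is $\Phi(u+)$, its total variation is $\operatorname{Var}\Phi$, and $\partial$ is the subdifferential of a convex function. Logarithms are to base 2.

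## 2 The sparse portfolio optimization model

Let $R_j$ be the square-integrable return rate of asset $j$. Let $\mathcal D$ be a deviation measure [3]. This is a functional with values in $[0,\infty]$ that is positively homogeneous, subadditive, unchanged by adding constants, and zero exactly on constants. Put
$$r_j=\mathrm E(R_j),\qquad \underline q_j=\mathcal D(R_j),\qquad \overline q_j=\mathcal D(-R_j).$$
We assume $0<\underline q_j,\overline q_j<\infty$ and set $a_j=1/\underline q_j$ and $b_j=1/\overline q_j$. The return and risk of a portfolio $x$ are
$$\pi(x)=\langle r,x\rangle,\qquad \omega(x)=\max_j\mathcal D(x_jR_j)=\max_j\max\{x_j/a_j,\,-x_j/b_j\}.$$
For an integer $s$ with $2\le s\le n$, our model is
$$\text{minimize }\ (\omega(x),-\pi(x))\qquad\text{subject to }\ \langle e,x\rangle=1,\quad \|x\|_0\le s. \tag{1}$$

A feasible portfolio is *efficient* if no feasible portfolio is at least as good in both criteria and better in one. As in [5], **EP** is the set of efficient portfolios and **EF** is its image under $(\omega,\pi)$. We use the following assumption.

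**(A)** No $s$ of the numbers $r_1,\dots,r_n$ are equal.

**Remark 2.1.** For $s=n$, problem (1) is the model of [5], and (A) is the assumption made there that the $r_j$ are not all equal. We do not assume that the $r_j$ are sorted.

## 3 Analytic Derivation of the Sparse Efficient Portfolios

We first normalize the risk to one. Let
$$Y=\{y\in\mathbb R^n : -b_j\le y_j\le a_j\ \ \forall j,\ \ \|y\|_0\le s\},$$
$$\Phi(u)=\max\{\langle r,y\rangle : y\in Y,\ \langle e,y\rangle=u\}, \tag{2}$$
with $\max\emptyset=-\infty$. We call $\langle e,y\rangle$ the *budget* of $y$ and $\langle r,y\rangle$ its *value*. A maximizer in (2) is *optimal at $u$*. The letters $S,S'$ always denote $s$-element subsets of $I$, and $U=\max_S a(S)$.

For $\tau\in\mathbb R$ define
$$d_j(\tau)=\max\{a_j(r_j-\tau),\,b_j(\tau-r_j)\},\qquad g_S(\tau)=\sum_{j\in S}d_j(\tau).$$
Let $F(S,\tau)$ consist of the vectors $y$ that vanish outside $S$ and satisfy, for $j\in S$,
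$$y_j=a_j\ \text{ if } r_j>\tau,\qquad y_j=-b_j\ \text{ if } r_j<\tau,\qquad -b_j\le y_j\le a_j\ \text{ if } r_j=\tau.$$
A termwise comparison shows that every $y\in Y$ vanishing outside $S$ satisfies
$$\langle r-\tau e,y\rangle\le g_S(\tau),\quad\text{with equality if and only if } y\in F(S,\tau). \tag{3}$$
The budgets of the points of $F(S,\tau)$ fill the interval
$$J_S(\tau)=\Big[\sum_{j\in S,\,r_j>\tau}a_j-\sum_{j\in S,\,r_j\le\tau}b_j,\ \ \sum_{j\in S,\,r_j\ge\tau}a_j-\sum_{j\in S,\,r_j<\tau}b_j\Big]=-\partial g_S(\tau).$$
A pair $(S,k)$ with $k\in S$ is *admissible at $u$* if $u\in J_S(r_k)$. We denote by $a_{\max}$ and $a_{\min}$ the largest and smallest of the $2n$ numbers $a_j,b_j$.

**Lemma 3.1.** *For every $r$ and every $1\le s\le n$, the following hold.*

**(a)** *$\Phi$ is finite exactly on $[-\max_Sb(S),\,U]$, where*
$$\Phi(u)=\max\{g_S(r_k)+r_ku : (S,k)\text{ admissible at }u\}.$$
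*A vector with budget $u$ is optimal at $u$ if and only if it lies in $F(S,r_k)$ for a maximizing pair.*

**(b)** *If $\Phi(u)$ is finite and $u'$ lies between $0$ and $u$, then $\Phi(u')\ge\Phi(u)-\|r\|_\infty|u-u'|$.*

**(c)** *$\Phi$ is piecewise affine and upper semicontinuous, and it is left-continuous on $(0,U]$. On its domain, $\operatorname{Var}\Phi\le 8s\,a_{\max}\|r\|_\infty$.*

*Proof.* (a) Fix $S$. As $\tau$ decreases through the distinct values $r_k$, $k\in S$, the intervals $J_S(\tau)$ lie end to end and cover $[-b(S),a(S)]$. This is the set of budgets available on $S$. If $u\in J_S(r_k)$, then by (3) the best value on $S$ at budget $u$ is $g_S(r_k)+r_ku$. It is attained exactly at the points of $F(S,r_k)$ with that budget. Now maximize over $S$.

(b) If $u\ge0$, the positive entries of an optimal vector sum to at least $u$. Move them towards zero by a total of $u-u'$. The new vector lies in $Y$ and has lost at most $\|r\|_\infty(u-u')$ in value. If $u<0$, use the negative entries.

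(c) The first two properties follow from (a). Together with (b), they give left-continuity on $(0,U]$. By (b), $\Phi(u)-\|r\|_\infty u$ is nonincreasing on $[0,U]$. The variation of $\Phi$ there is therefore at most
$$\Phi(0)-\Phi(U)+2\|r\|_\infty U\le4s\,a_{\max}\|r\|_\infty .$$
The same argument applies to the negative part of the domain. □

**Lemma 3.2.** *Under (A), $x$ is efficient if and only if $x=y/u$ with $u\in(0,U]$ and $y$ optimal at $u$. In that case $\omega(x)=1/u$ and $\pi(x)=\Phi(u)/u$.*

*Proof.* Put $t=1/u$. The feasible portfolios with $\omega\le t$ are the vectors $ty$ with $y\in Y$ of budget $u$. An efficient $x$ maximizes $\pi$ among these for $t=\omega(x)$, which proves necessity.

Conversely, let $x$ maximize $\pi$ among the feasible portfolios with $\omega\le t$, and suppose that $\omega(x)<t$. If two assets held by $x$ have different expected returns, a small transfer between them increases $\pi$ and keeps $\omega\le t$. Otherwise (A) gives $\|x\|_0<s$ and an asset with a different expected return. A small transfer to or from that asset has the same effect.

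Hence every maximizer has $\omega=t$. A portfolio at least as good as $x$ in both criteria is also a maximizer, so it has the same risk and return. Thus $x$ is efficient. □

We can now describe the whole efficient set.

**Theorem 3.1.** *Assume (A). For $t\ge1/U$ let*
$$f(t)=\max\{r_k+t\,g_S(r_k) : (S,k)\text{ admissible at }1/t\}. \tag{4}$$
*Then $\mathbf{EF}=\{(t,f(t)) : t\ge1/U\}$. A vector $x$ is an efficient portfolio with risk $t$ if and only if $\langle e,x\rangle=1$ and, for some maximizing pair $(S,k)$ in (4),*
$$\begin{cases}x_j=0 & \text{if } j\notin S,\\ x_j=t/\underline q_j & \text{if } j\in S,\ r_j>r_k,\\ x_j=-t/\overline q_j & \text{if } j\in S,\ r_j<r_k,\\ -t/\overline q_j\le x_j\le t/\underline q_j & \text{if } j\in S,\ r_j=r_k.\end{cases} \tag{5}$$

*Proof.* By Lemma 3.1(a), $f(t)=t\,\Phi(1/t)$. Condition (5) says that $x/t\in F(S,r_k)$. Both assertions now follow from Lemmas 3.1(a) and 3.2. □

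By Lemma 3.1(c), there is a unique coarsest partition
$$0=u_0<u_1<\dots<u_N=U \tag{6}$$
such that $\Phi$ is affine on each $(u_{i-1},u_i]$. We call $N$ the *number of pieces* of the frontier.

**Corollary 3.1.** *Assume (A).*

**(i)** *The function $f$ is strictly increasing and right-continuous. Each of its $N$ pieces lies on a line through one of the points $(0,r_k)$.*

**(ii)** *If the $r_j$ are distinct, every efficient portfolio with risk $t$ has the form $x=e_k+tv$, where $(S,k)$ is a maximizing pair and*
$$v=\sum_{j\in S,\,r_j>r_k}a_j(e_j-e_k)-\sum_{j\in S,\,r_j<r_k}b_j(e_j-e_k).$$
*Moreover, $\mathcal D(x_jR_j)=t$ for all $j\in S\setminus\{k\}$.*

*Proof.* The graph of $f$ consists of efficient points, so $f$ is strictly increasing. The rest of (i) follows from Lemma 3.1. For (ii), solve $\langle e,x\rangle=1$ for $x_k$ in (5). □

**Remark 3.1.** For $s=n$ the only set is $S=I$. Then $g_I$ and the right endpoint of $J_I$ are the functions $g$ and $h$ of [5], and Theorem 3.1 gives the sets **EP** and **EF** of [5, Theorem 3.2]. For distinct $r_j$, Corollary 3.1(ii) shows that two features of that solution survive the cardinality constraint. All positions but at most one carry equal risk, and each efficient portfolio combines one asset with one zero-cost fund.

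Part of the frontier can be found by sorting alone. Let $G(\tau)=\max_Sg_S(\tau)$, which is the sum of the $s$ largest numbers $d_j(\tau)$. Call $S$ *leading at $\tau$* if $g_S(\tau)=G(\tau)$. Under (A), $G$ is positive, convex, piecewise linear and coercive, and
$$-\partial G(\tau)=\operatorname{conv}\bigcup_{S\text{ leading at }\tau}J_S(\tau). \tag{7}$$
Let $\tau_*$ be the smallest minimizer of $G$.

**Theorem 3.2.** *Assume (A).*

**(a)** *Let $\lambda\ge G(\tau_*)$, and let $\tau\le\tau_*$ be the unique solution of $G(\tau)=\lambda$. The minimum of $\lambda\omega-\pi$ over the feasible set of (1) is $-\tau$. The minimizers are exactly the portfolios $y/\langle e,y\rangle$ with $\langle e,y\rangle>0$ and $y\in F(S,\tau)$ for some $S$ leading at $\tau$.*

**(b)** *Let $t\ge1/U$, and let $\tau$ minimize $\tau+tG(\tau)$. Then*
$$\tau+\Big(1-\frac1s\Big)tG(\tau)\ \le\ f(t)\ \le\ \tau+tG(\tau).$$
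*The upper bound is the return of a portfolio with risk at most $t$ and at most $s+1$ positions.*

*Proof.* (a) For feasible $x$, the vector $y=x/\omega(x)$ lies in $Y$. By (3),
$$\pi(x)-\tau=\omega(x)\langle r-\tau e,y\rangle\le\lambda\omega(x),$$
and equality forces $y\in F(S,\tau)$ for a leading $S$. Conversely, if such a $y$ has budget $u>0$, then $x=y/u$ has $\omega(x)\le1/u$ and $\pi(x)=\tau+\lambda/u$, so it attains $-\tau$. Such a $y$ exists by (7), because the left derivative of $G$ at $\tau$ is negative.

(b) Put $u=1/t$. A minimizer exists because $G$ has slope $-U$ near $-\infty$ and positive slope near $+\infty$. It satisfies $u\in-\partial G(\tau)$. The upper bound follows from (3). If $u\in J_S(\tau)$ for a leading $S$, that bound is attained with at most $s$ positions, and we are done.

Otherwise, by (7), there are leading sets whose intervals lie on opposite sides of $u$. Any two leading sets are joined by single exchanges of assets tied for the $s$-th largest value of $d_j(\tau)$. We may therefore take the two sets to be $S$ and $S'=(S\setminus\{i\})\cup\{j\}$, with $d_i(\tau)=d_j(\tau)\le G(\tau)/s$.

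Choose $y\in F(S,\tau)$ and $y'\in F(S',\tau)$ that agree on $S\cap S'$. Some convex combination $\bar y$ of them has budget $u$. Then $t\bar y$ has at most $s+1$ positions, risk at most $t$ and return $\tau+tG(\tau)$.

The number $\bar y_i+\bar y_j$ is a convex combination of $y_i$ and $y'_j$. It thus lies between $0$ and $y_i$, or between $0$ and $y'_j$. Assign all of it to the corresponding asset and set the other entry to zero. The result lies in $Y$ and has budget $u$. Its inner product with $r-\tau e$ is at least $G(\tau)-d_i(\tau)$, which gives the lower bound. □

**Remark 3.2.** For $s=n$, part (a) gives the formulas of [5, Theorem 3.1].

## 4 Size of the Efficient Set and Efficient Frontier

For $s=n$ the frontier has at most $n$ pieces. We now determine how large it is for general $s$. Let
$$\kappa=a_{\max}/a_{\min},$$
which is also the ratio of the largest to the smallest of the deviations $\underline q_j,\overline q_j$. We begin with the worst case. The hardness argument is in the spirit of [7, 8].

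**Proposition 4.1** (worst case).

**(i)** *Always $N\le ns\binom ns$. There are data with $a=b$, $\kappa\le2$ and distinct $r_j$ for which $N\ge\binom ns$.*

**(ii)** *It is NP-hard to decide whether (1) has a feasible portfolio with $\omega\le t$ and $\pi\ge p$, even if $a=b$, $\kappa\le2$ and the $r_j$ are distinct.*

*Proof.* (i) Every positive endpoint of an interval $J_S(r_k)$ is the right endpoint of such an interval. These points cut $(0,U]$ into at most $s\binom ns$ parts. Inside each part, $\Phi$ is the maximum of a fixed family of affine functions with at most $n$ slopes. This gives the upper bound.

Now let $a=b$ and $r_j=1/a_j$. Then $\langle r,y\rangle=\sum_jy_j/a_j\le s$ on $Y$, and
$$\Phi(u)=s\iff u=a(S)\text{ for some }S. \tag{8}$$
All slopes of $\Phi$ are positive, so each $a(S)$ is one of $u_1,\dots,u_N$. For $a_j=1+2^{-j}$, these $\binom ns$ numbers are distinct.

(ii) Take a SUBSET SUM instance with positive integers $w_1,\dots,w_m$, $m\ge2$, and target $W$. Put $M=1+W+\sum_iw_i$, $A=3^{m+1}M$, $n=2m$ and $s=m$. Let
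$$a_{2i-1}=A+3^iM,\qquad a_{2i}=A+3^iM+w_i,\qquad u=mA+M\sum_{i=1}^m3^i+W,$$
with $b=a$ and $r_j=1/a_j$. Reduce the equation $a(S)=u$ modulo $M$, and then compare digits in base 3. It holds exactly when $S$ contains one asset of each pair and $\sum_{2i\in S}w_i=W$. By (8), the instance is solvable if and only if the answer for $t=1/u$ and $p=s/u$ is yes. □

These examples rest on an exact relation between returns and deviations, whereas in practice $r$ is estimated with error. For the remainder of this section $a$ and $b$ are fixed and $r$ is random, subject to the following assumption.

**(B)** For each $j$, the conditional law of $r_j$ given $(r_i)_{i\ne j}$ has a density bounded by $\varphi$. Moreover, $L:=\mathrm E(\max_jr_j-\min_jr_j)<\infty$.

Under (B), a fixed nonzero polynomial in $r$ vanishes with probability zero, by induction on the number of its variables. In particular, (A) holds almost surely.

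**Remark 4.1.** Suppose $r$ is the sample mean of $T$ independent, identically distributed Gaussian return vectors whose covariance matrix has smallest eigenvalue $\sigma^2>0$. Every conditional variance is then at least $\sigma^2/T$. Hence (B) holds with $\varphi=\sqrt T/\sigma$.

Let $V_j=\{-b_j,0,a_j\}$. A *corner* is a point of $V_1\times\dots\times V_n$. A *grid line* is a line $z+\mathbb Re_k$ through a corner $z$. Each grid line $\Lambda$ has exactly one point $y_\Lambda(u)$ with budget $u$, and its *value function* $u\mapsto\langle r,y_\Lambda(u)\rangle$ is affine with slope $r_k$. Two distinct grid lines can meet only at a corner.

**Lemma 4.1.** *Under (B), almost surely the $r_j$ are distinct and there are grid lines $\Lambda_1,\dots,\Lambda_N$, with $\Lambda_i\ne\Lambda_{i+1}$, such that:*

**(a)** *$y_{\Lambda_i}(u)$ lies in $Y$ for $u\in[u_{i-1},u_i]$, and is optimal for $u\in(u_{i-1},u_i]$;*

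**(b)** *every other optimal vector with positive budget is one of the points $y_{\Lambda_{i+1}}(u_i)$, $1\le i<N$.*

*Proof.* We first show that the following hold almost surely.

- (G1) The $r_j$ are distinct.
- (G2) If two distinct points on grid lines have equal budgets and equal values, then neither is a corner.
- (G3) No three distinct points on grid lines have equal budgets and equal values.

Conditions (G1) and (G2) exclude finitely many hyperplanes. They imply that distinct grid lines have distinct value functions. Indeed, lines with equal slopes are parallel, and (G2) applies to a corner of one of them.

Three points violating (G3) can therefore be written as $z^p+ue_{k_p}$, $p=1,2,3$. Here the $k_p$ are distinct, and $z^p$ is the point of budget zero on the $p$-th line. Eliminating $u$ from the equality of values gives
$$\langle r,z^1-z^2\rangle(r_{k_3}-r_{k_1})=\langle r,z^1-z^3\rangle(r_{k_2}-r_{k_1}).$$
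If this were an identity in $r$, unique factorization would give $z^1-z^2=\mu(e_{k_2}-e_{k_1})$ for some $\mu$. Equality of values would then force $\mu=u$, and the first two points would coincide. So (G3) excludes the zeros of finitely many nonzero polynomials.

Assume (G1)–(G3). By Lemma 3.1(a), every optimal vector lies on a grid line. On $(u_{i-1},u_i]$, the function $\Phi$ thus equals the value function of exactly one grid line $\Lambda_i$. The other value functions meet it only finitely often, so $y_{\Lambda_i}(u)$ is optimal for all but finitely many $u$ in this interval. Since $Y$ is closed, (a) follows. Also $\Lambda_i\ne\Lambda_{i+1}$, because (6) is coarsest.

For (b), let $y^*\ne y:=y_{\Lambda_i}(u)$ be optimal at $u\in(u_{i-1},u_i]$. By (G2) neither point is a corner, so each can move in both directions along its grid line without leaving $Y$. Near $u$, the function $\Phi$ therefore dominates two different affine functions that equal $\Phi(u)$ at $u$. It follows that $u=u_i<U$ and $\Phi(u+)=\Phi(u)$. Hence $y'=y_{\Lambda_{i+1}}(u)$ is also optimal. We have $y'\neq y$ because $y$ is not a corner, and (G3) gives $y^*=y'$. □

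For $1\le i<N$, call $u_i$ a *turn* if $y_{\Lambda_i}(u_i)=y_{\Lambda_{i+1}}(u_i)$, and a *switch* otherwise. The next lemma shows that at a switch some coordinate jumps between two of its three corner values.

**Lemma 4.2.** *In the situation of Lemma 4.1, let $u_i$ be a switch. Then there are $j\in I$ and distinct $c,c'\in V_j$ such that $y_{\Lambda_i}(u_i)$ has $j$-th entry $c$, and all points of $\Lambda_{i+1}$ have $j$-th entry $c'$.*

*Proof.* Let $e_k$ and $e_{k'}$ be the directions of $\Lambda_i$ and $\Lambda_{i+1}$, and let $y\ne y'$ be their points of budget $u_i$. If $y_j\ne y'_j$ for some $j\notin\{k,k'\}$, take that $j$.

Otherwise $k\ne k'$, and $y-y'$ is a nonzero multiple of $e_k-e_{k'}$. Since $r_k\ne r_{k'}$ and $y$ is optimal,
$$\Phi(u_i)=\langle r,y\rangle>\langle r,y'\rangle=\Phi(u_i+).$$
If $y_k\notin V_k$, then $y+\varepsilon e_k\in Y$ for small $\varepsilon>0$, which contradicts this inequality. So $y_k\in V_k$, and we take $j=k$. □

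We are ready for the upper bound.

**Theorem 4.1.** *Assume (B). Almost surely, $\mathbf{EP}$ is the union of one half-line and $N-1$ closed or half-open line segments. Moreover,*
$$\mathrm E(N)\le56\,ns\kappa\varphi L.$$

*Proof.* Write $y_{\Lambda_i}(u)=z+ue_k$. The corresponding portfolio is $e_k+tz$ with $t=1/u$. The first assertion thus follows from Lemmas 3.2 and 4.1.

*Step 1: reduction to switches.* If both ends of an interval in (6) are turns, its grid line passes through corners at both ends. Its length is then at least $a_{\min}$. Since $U\le sa_{\max}$, there are at most $s\kappa$ such intervals. Every other interval is the first, the last, or adjacent to a switch. Hence
$$N\le s\kappa+2+2\,\#\{\text{switches}\}. \tag{9}$$

*Step 2: switches are level crossings.* Fix $j$ and condition on $(r_i)_{i\ne j}$. For $c\in V_j$ define
$$H_c(u)=\max\Big\{\sum_{i\ne j}r_iy_i : y\in Y,\ y_j=c,\ \langle e,y\rangle=u\Big\}.$$
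Then $H_c(u)=\Psi_c(u-c)$, where $\Psi_c$ is the function (2) for the other assets. Its cardinality bound is $\min\{s,n-1\}$ if $c=0$, and $s-1$ otherwise. (With bound zero, $\Psi_c$ is finite only at $0$.)

For distinct $c,c'\in V_j$, define
$$\Delta(u)=\frac{H_c(u)-H_{c'}(u)}{c'-c}$$
on the interval where both terms are finite. This piecewise affine function is symmetric in $c,c'$ and does not depend on $r_j$.

Let $u$ be a switch for which Lemma 4.2 yields $j,c,c'$. For all $u'$ slightly larger than $u$,
$$H_c(u)+cr_j=\Phi(u)\ge H_{c'}(u)+c'r_j>-\infty,$$
$$H_{c'}(u')+c'r_j=\Phi(u')\ge H_c(u')+cr_j .$$
So either $u$ is the right endpoint of the domain of $H_c$, or $r_j$ lies in the closed interval with ends $\Delta(u)$ and $\Delta(u+)$. The first case accounts for at most three switches for each $j$.

*Step 3: counting the crossings.* Let $\chi(\rho)$ be the number of $u$ for which $\rho$ lies in the closed interval with ends $\Delta(u)$ and $\Delta(u+)$. An open interval on which $\Delta$ is affine contributes the length of its image to $\int\chi$. A breakpoint $u$ contributes $|\Delta(u+)-\Delta(u)|$. Hence $\int\chi(\rho)\,d\rho\le\operatorname{Var}\Delta$, and (B) gives
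$$\mathrm E\big(\chi(r_j)\mid (r_i)_{i\ne j}\big)\le\varphi\operatorname{Var}\Delta. \tag{10}$$

Let $L_j$ be the range of the $r_i$, $i\ne j$. Subtracting a common number from these $r_i$ changes $\Delta$ only by a constant. To bound its variation we may thus assume $|r_i|\le L_j/2$ for $i\ne j$. Lemma 3.1(c) gives
$$\operatorname{Var}\Delta\le\frac{8s\,a_{\max}L_j}{|c-c'|}.$$
The three values of $|c-c'|$ are at least $a_{\min}$, $a_{\min}$ and $2a_{\min}$. The three variations therefore sum to at most $20s\kappa L_j$.

Since $\mathrm E(L_j)\le L$, summing (10) over $j$ and the three pairs bounds the expected number of switches by $3n+20ns\kappa\varphi L$. By (9),
$$\mathrm E(N)\le s\kappa+2+6n+40\,ns\kappa\varphi L. \tag{11}$$

Finally, a random variable with density at most $\varphi$ has mean distance at least $1/(4\varphi)$ from any point. Thus $L\ge\mathrm E|r_1-r_2|\ge1/(4\varphi)$. As $n\ge s\ge2$, we get $s\kappa+2+6n\le4ns\kappa\le16\,ns\kappa\varphi L$. □

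**Corollary 4.1.** *Under (B), $\mathbf{EP}$ and $\mathbf{EF}$ can almost surely be computed exactly, with an expected number $O(n^2s^2\kappa\varphi L)$ of arithmetic operations and comparisons.*

*Proof.* Let $\Phi_{i,p}$ be the function (2) for the first $i$ assets and at most $p$ positions. If $i=0$ or $p=0$, it equals $0$ at $0$ and $-\infty$ elsewhere. Otherwise
$$\Phi_{i,p}(u)=\max\Big\{\Phi_{i-1,p}(u),\ \ r_iu+\max_{u-a_i\le w\le u+b_i}\big[\Phi_{i-1,p-1}(w)-r_iw\big]\Big\}.$$
Store each function as a sorted list of breakpoints, including $0$ and the ends of its domain. The list records the value at each breakpoint and the affine pieces between them.

The inner maximum is attained at an end of the window or at a listed point inside it. The two ends give shifted copies of a known function. The best listed point gives a step function of $u$, which the usual monotone queue for sliding maxima finds in linear time. One sweep then computes the maximum of the four resulting functions and merges equal neighbouring pieces. Each step thus takes time linear in the lengths of its two input lists.

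The proofs of Lemma 4.1 and (11) did not use $s\ge2$, so they apply to each $\Phi_{i,p}$ on the positive axis. They apply on the negative axis after replacing $(r,a,b)$ by $(-r,b,a)$. Each of the $ns$ lists therefore has expected length $O(ns\kappa\varphi L)$.

With each piece and listed point, keep a pointer to one that produced it. Following the pointers recovers each $\Lambda_i$ in $O(n)$ steps, because optimal vectors are unique inside pieces. By Lemma 4.1, these lines give all of **EP**, where $y_{\Lambda_{i+1}}(u_i)/u_i$ is included exactly when $\Phi$ is continuous at $u_i$. □

We next show that the order $ns\varphi$ cannot be improved. The construction writes the budget in a mixed radix system whose digits count the assets held in nested groups. The groups that govern the finest digits are large, so their best members have errors of order only $1/(n\varphi)$.

**Theorem 4.2.** *There are absolute constants $c,C>0$ with the following property. Suppose that $\varphi\ge1$,*
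$$2\le s\le n/4\qquad\text{and}\qquad\log\min\{s,\varphi\}\ge C(\log n\varphi)^{2/3}. \tag{12}$$
*Then there are deviations with $a=b$ and $\kappa\le2$, and independent $r_j\in[0,1]$ with densities at most $\varphi$, such that $\mathrm E(N)\ge c\,ns\varphi$.*

*Proof.* *Step 1: scales.* Fix an absolute constant $C_0$ that exceeds $2^{6(i+2)^2+4i+15-i^3}$ for every $i\ge1$. Put $\eta=2/\varphi$. Let $\varepsilon$ be the integer power of 2 with
$$C_0\eta/n\le\varepsilon<2C_0\eta/n,$$
and let $P$ be the largest integer with $2^{P^3}\varepsilon\le1/2$.

By (12), $\log n\varphi\ge C^3$, so $P\ge3$ when $C$ is large. Since $P^3\le\log n\varphi$, we also have
$$\min\{s,\varphi\}\ge2^{CP^2}. \tag{13}$$

Set $\beta_i=2^{i^3}\varepsilon$ for $1\le i<P$, and $\beta_P=1/2$. For $1\le i<P$, the ratio $B_i=\beta_{i+1}/\beta_i$ is a power of 2 with
$$2^{3i^2+3i+1}\le B_i\le2^{6(i+1)^2+2}. \tag{14}$$
The left inequality is an equality for $i\le P-2$. Hence $B_{i-1}\le2^{-6i}B_i$ for $2\le i<P$. We also set $\rho_i=2^{-i-2}$ and $w_i=2^{-2i-7}$.

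*Step 2: assets.* Divide the assets into classes $1,\dots,P+1$. Class $i<P$ has $n_i=\lfloor2^{-i-1}n\rfloor$ members. At least $n/2$ assets remain, and we split them so that classes $P$ and $P+1$ each have at least $s$. By (13) and (14), taking $C$ large ensures that $\eta\le1/8$ and that $B_i\le\min\{n_i,s/2\}$ for all $i<P$.

For an asset $j$ of class $l$ and $0\le i\le P$, put $m_i(j)=\sum_{l\le p\le i}\beta_p\in[0,1)$. Let the $\zeta_j$ be independent and uniform on $[0,\eta]$, and define
$$a_j=b_j=1+m_P(j),\qquad a_jr_j=\frac12-\sum_{i=1}^{P-1}w_im_i(j)-\zeta_j .$$
Then $\kappa\le2$ and $r_j\in[1/8,1/2]$. The density of $r_j$ is at most $2/\eta=\varphi$.

Let $k_i(S)$ be the number of members of $S$ in classes $1,\dots,i$. Then
$$m_i(S):=\sum_{j\in S}m_i(j)=\sum_{p=1}^i\beta_pk_p(S),\qquad a(S)=s+m_P(S),$$
$$W(S):=\sum_{j\in S}a_jr_j=\frac s2-\sum_{i=1}^{P-1}w_im_i(S)-\zeta(S). \tag{15}$$

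*Step 3: a likely event.* For $i<P$, let $\nu_i$ be the $B_i$-th smallest $\zeta_j$ in class $i$. Put $\nu_P=\nu_{P+1}=\eta$. For $i<P$,
$$\mathrm E(\nu_i)=\frac{B_i\eta}{n_i+1}\le\frac{2^{i+1}B_i\eta}{n}.$$
By Markov's inequality and $\sum_{i\ge1}2^{-i-1}=1/2$, with probability at least $1/2$ we have $\nu_i\le4^{i+1}B_i\eta/n$ for all $i<P$. We work on this event and claim that
$$\nu_i+\nu_{i+1}<\tfrac12w_i\beta_i\qquad(1\le i\le P). \tag{16}$$

For $i\le P-2$, the left side is at most $2^{6(i+2)^2+2i+7}\eta/n$, and the right side is at least $2^{i^3-2i-8}C_0\eta/n$. The choice of $C_0$ gives (16). For $i\in\{P-1,P\}$, the left side is at most $4/\varphi$, and the right side is at least $2^{-6P^2-2P-11}$. Here (13) gives (16) for large $C$.

*Step 4: many budgets.* Call an integer vector $(k_1,\dots,k_P)$ *good* if
$$\rho_iB_i\le k_i<(1-\rho_i)B_i\quad(i<P),\qquad s/2\le k_P\le s.$$
Each $\rho_iB_i$ is an integer, and $\prod_i(1-2\rho_i)\ge1/2$. The number of good vectors is therefore at least
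$$\frac s2\cdot\frac12\cdot\frac{\beta_P}{\beta_1}=\frac{s}{16\varepsilon}\ge\frac{ns\varphi}{64C_0}. \tag{17}$$

Put $k_0=0$ and $k_{P+1}=s$. A good vector satisfies $k_0\le k_1\le\dots\le k_{P+1}$, since $B_{i-1}\le\rho_iB_i$ and $B_{P-1}\le s/2$. Associate with it the set $S$ that takes, from each class $i$, the $k_i-k_{i-1}$ assets with the smallest $\zeta_j$. Then $k_i(S)=k_i$, and the members of $S$ in class $i$ have $\zeta_j\le\nu_i$. By uniqueness of mixed radix expansions, different good vectors give different budgets $a(S)$.

*Step 5: comparison with larger budgets.* Fix such an $S$, and let $S'$ be any $s$-element set with $M:=a(S')-a(S)>0$. We show that
$$W(S')-M/8<W(S). \tag{18}$$
Put $z_i=k_i(S')-k_i$ and $M_i=m_i(S')-m_i(S)$. Then $z_0=z_{P+1}=0$, $M_0=0$ and $M_P=M$. Also $\beta_iz_i=M_i-M_{i-1}$ for $1\le i\le P$.

For $1\le i<P$, goodness gives
$$m_i(S)\le(k_i+1)\beta_i\le(1-\rho_i)\beta_{i+1}.$$
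Suppose $M_i<0$. Then $|M_i|\le m_i(S)$, and $M-M_i$ is a positive multiple of $\beta_{i+1}$. Hence
$$M\ge\beta_{i+1}-|M_i|\ge\rho_i\beta_{i+1}\ge\rho_i|M_i|.$$
So $M_i\ge|M_i|-2M/\rho_i$, whatever the sign of $M_i$. Since $\sum_i2w_i/\rho_i\le1/16$, $w_P\le 1/16$ and the $w_i$ decrease, we obtain
$$\frac M8+\sum_{i=1}^{P-1}w_iM_i\ \ge\ \sum_{i=1}^Pw_i|M_i|\ \ge\ \frac12\sum_{i=1}^Pw_i\beta_i|z_i|. \tag{19}$$

In class $i$, the numbers of members of $S$ and $S'$ differ by $|z_i-z_{i-1}|$. The set $S$ uses the smallest $\zeta_j$ of that class, and these lie in $[0,\nu_i]$. Hence
$$\zeta(S)-\zeta(S')\le\sum_{i=1}^{P+1}\nu_i|z_i-z_{i-1}|\le\sum_{i=1}^P(\nu_i+\nu_{i+1})|z_i|. \tag{20}$$
By (15), $W(S)-W(S')+M/8$ is the left side of (19) minus the left side of (20). Some $z_i$ is nonzero, so (16) makes this difference positive. This proves (18).

*Step 6: each of these budgets ends a piece.* Let $u=a(S)$, so that $\Phi(u)\ge W(S)$. Let $y\in Y$ have budget $u'>u$ and vanish outside $S'$. Then $a(S')\ge u'$. Since $r_j\ge1/8$,
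$$\langle r,y\rangle=W(S')-\sum_{j\in S'}r_j(a_j-y_j)\le W(S')-\frac{a(S')-u'}8 .$$
There are finitely many sets $S'$. If $u<U$, letting $u'\downarrow u$ and using (18) gives $\Phi(u+)<W(S)\le\Phi(u)$.

Thus $u$ is one of $u_1,\dots,u_N$. By (17), $N\ge ns\varphi/(64C_0)$ with probability at least $1/2$. The theorem follows with $c=1/(128C_0)$. □

**Remark 4.2.** Consider all instances that satisfy (B) with $\kappa\le2$ and $r\in[0,1]^n$. In the range (12), Theorems 4.1 and 4.2 show that the supremum of $\mathrm E(N)$ over these instances lies between $c\,ns\varphi$ and $112\,ns\varphi$.

## 5 Efficient Portfolios Missed by Weighted Sums

Let $n=3$, $s=2$, $a=b=(3,2,1)$ and $r=(2,3,6)$. Only three pairs are admissible at a positive budget. They are $(\{1,2\},1)$ for $u\le5$, $(\{1,3\},1)$ for $u\le4$, and $(\{2,3\},2)$ for $u\le3$. Their values of $g_S(r_k)$ are $2$, $4$ and $3$. Theorem 3.1 gives Table 1.

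| Risk $t$ | Return $f(t)$ | Efficient portfolio |
|---|---|---|
| $[1/5,\,1/4)$ | $2+2t$ | $(1-2t,\ 2t,\ 0)$ |
| $[1/4,\,1/3)$ | $2+4t$ | $(1-t,\ 0,\ t)$ |
| $[1/3,\,1)$ | $3+3t$ | $(0,\ 1-t,\ t)$ |
| $[1,\,\infty)$ | $2+4t$ | $(1-t,\ 0,\ t)$ |

Table 1: The efficient frontier and all efficient portfolios of the example.

The frontier has two jumps, a convex kink, and more pieces than there are assets. None of these can occur when $s=n$.

Maximizing $f(t)-\lambda t$ shows that the weighted sum problem is unbounded for $\lambda<4$. For $\lambda\ge4$, its solutions are among $(3/5,2/5,0)$, $(3/4,0,1/4)$ and $(0,2/3,1/3)$. Weighted sums therefore find only three points of this efficient set.

## 6 Conclusions

We extended the solution of the minimax portfolio model in [5] to portfolios with at most $s$ positions, provided that no $s$ assets share an expected return. The sparse frontier can have at least $\binom ns$ pieces. When the expected returns have conditional densities at most $\varphi$, the efficient set has $O(ns\kappa\varphi L)$ pieces on average and can be computed exactly. For bounded $\kappa$, this order is attained throughout the range (12).

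We have not shown that the factor $\kappa$ is necessary. The lower bound is proved only in the range (12), and its constants are far from optimized. It also remains open to find a sparse counterpart of the dimension formula in [5, Theorem 3.3].
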